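# Online Multi-Application Allocation without Submodularity: Tight Bounds for Noisy Sensors with Memory Slots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared sensor network must place each application before it knows which applications will follow. Variance reduction, a standard measure of Quality of Monitoring (QoM), is not submodular in general, so online guarantees for submodular objectives do not cover it. We study applications that arrive in a fixed but unknown sequence and that may lose nodes after arrival but never gain any. Our only assumption on the readings is that every correlation matrix has smallest eigenvalue at least $\lambda\in(0,1)$. (1) When the only constraint is a number of memory slots on each node, a randomized algorithm that solves one convex program per arrival obtains a fraction $\lambda/4$ of the offline optimum. (2) With one slot per node, no online algorithm does better, whatever its running time. (3) With $B$ slots per node and unlimited computation, the optimal ratio is $\Theta\big(1/(1+B(\lambda^{-1/B}-1))\big)$, with absolute constants. (4) With arbitrary memory and bandwidth demands, a routing tree and a common channel capacity, one convex program per arrival gives ratio $\Omega(\lambda/\kappa)$, provided that fewer than $\kappa$ nodes of any route interfere with any one node.

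**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; F.1.2 [Modes of Computation]: Online computation

**General Terms:** Algorithms, Theory

**Keywords:** Shared Sensor Network, Variance Reduction, Online Allocation, Preemption

## 1. INTRODUCTION

A sensor network installed in a building or a city outlives its first application. Temperature control may be joined by humidity monitoring, and later by air quality monitoring, on motes that can each hold only a few programs. Every arrival forces a choice of nodes for the newcomer and of programs to evict.

Xu, Saifullah, Chen, Lu and Bhattacharya [1] formulated this allocation problem with variance reduction as the QoM. They stressed that applications are deployed over time, and proposed recomputing the allocation with an algorithm whose bound relies on submodularity. Two difficulties remain. Recomputing may reinstall every running application on new nodes. Moreover, variance reduction need not be submodular, because one sensor may be useful only together with another that cancels its disturbance. Preemption is then dangerous: taking a few nodes from an application can make its other nodes worthless.

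We ask how much QoM can be guaranteed when each application is installed once and submodularity is not assumed. The answer depends on the smallest eigenvalue $\lambda$ of the correlation matrices. For an arbitrary field measured with independent noise at signal-to-noise ratio at most $\rho$, one may take $\lambda=1/(1+\rho)$.

Suppose each node has $B$ memory slots and there are no other constraints. We determine the best competitive ratio of randomized algorithms with unlimited computation, for every $\lambda\in(0,1)$.

| Slots per node | Optimal competitive ratio |
|---|---|
| $B=1$ | exactly $\lambda/4$ |
| $B=2$ | $\Theta(\sqrt\lambda)$ |
| $B\ge\ln(1/\lambda)$ | $\Theta\big(1/(1+\ln(1/\lambda))\big)$ |
| any $B$ | $\Theta\big(1/(1+B(\lambda^{-1/B}-1))\big)$ |

These ratios do not depend on the number of nodes, the number of applications or their weights. The ratio $\lambda/4$ is attained for any slot counts by solving one convex program per arrival. The stronger bounds for $B\ge2$ use exact subset selection, which we do not claim is efficient. For the full memory and bandwidth constraints of [1], we obtain ratio $\Omega(\lambda/\kappa)$ by convex programming, where $\kappa$ is the interference parameter of Section 3.

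The algorithms rest on one observation. If evictions are random and independent across nodes, an application can reweight its surviving readings so that all cancellations still hold on average. The remaining damage is a sum of separate costs at the nodes, and these costs can be priced online.

## 2. RELATED WORK

### 2.1 Resource Allocation

UMADE [2] deploys applications according to QoM. Xu et al. [1] give an offline bound of $1/3-\eta$ for monotone submodular QoM, using an enumeration step that is exponential in the number of constraints. They prove that variance reduction is monotone and test its submodularity on data. Wu et al. [3] study a distributed version.

Devanur et al. [4] study submodular bidders that arrive online and may lose items. They obtain ratio $1-1/e-o(1)$ with demand queries and large supplies. In a different model, without preemption, Blum et al. [5] and Huang and Kim [6] sell goods with increasing production costs. The factor 4 for quadratic costs, and the rule of charging twice the marginal cost, come from that work. We show that preemptive allocation for variance reduction reduces to such a problem, and that with one slot the reduction is exactly optimal.

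### 2.2 Submodular Optimization

Variance reduction is submodular for special kernels, such as Gaussian random fields defined by graph Laplacians [7]. For submodular QoM and slot constraints, the preemptive algorithm of Chan et al. [8] has ratio about $0.3178$.

For general kernels, Das and Kempe [9] show that the submodularity ratio is at least $\lambda$. Thiery and Ward [10] obtain the offline ratio $\lambda^2/(1+\lambda^2)$ under a matroid constraint, with improvements when $\lambda$ is near 1. For $\lambda\le1/4$, our online ratio exceeds that offline bound. Elenberg et al. [11] give a streaming guarantee for weakly submodular functions in random order. We know of no earlier guarantee depending only on $\lambda$ for adversarial application arrivals.

### 2.3 Sampling and Pricing Tools

We use several known ideas. Reweighting a sample is due to Horvitz and Thompson [12], and its use for sparse approximation goes back to Maurey [13]. Splitting a diagonal off a quadratic form is standard in perspective relaxations [14]. Our eviction rules adapt weighted reservoir sampling [15] and priority sampling [16]. Multiplicative prices, and ratios involving $B$-th roots, appear in multi-unit auctions [17, 18]. Hiding the optimum among decoys is a known way to defeat preemption [19]. All the facts that our theorems need are proved below.

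## 3. PROBLEM FORMULATION

Let $V$ be a set of $n$ nodes. Application $t$ has a weight $w_t>0$ and a positive definite **kernel matrix** $\mathcal K_t$, the covariance of its readings. Dropping the index $t$, its variance reduction on $S\subseteq V$ is

$$Q(S)=\operatorname{tr}\big(\mathcal K_{VS}\mathcal K_{SS}^{-1}\mathcal K_{SV}\big).$$

This is the objective of [1]. To see that it need not be submodular, take independent standard normals $U,W,Y$ and the three readings $U+W$, $\epsilon(U+Y)$ and $\epsilon Y$. As $\epsilon\to0$, we have $Q(\{2\})\to1/2$ and $Q(\{3\})\to0$, but $Q(\{2,3\})\to1$.

**Definition 1.** Let $\lambda_t(S)$ be the smallest eigenvalue of the correlation matrix of application $t$ on $S$, with $\lambda_t(\emptyset)=1$. Write $\lambda_t=\lambda_t(V)$, so that $\lambda_t\le\lambda_t(S)\le1$. The kernel is **$\lambda$-noisy** if $\lambda_t\ge\lambda$.

Applications arrive one at a time and do not depart. On arrival, application $t$ reveals $(w_t,\mathcal K_t)$ and receives a set of nodes. Afterwards its set $S_t$ can only shrink. The allocation must always be feasible.

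Let $\mathbf{ALG}=E\sum_t w_tQ_t(S_t)$ for the final sets, and let $\mathbf{Opt}$ be the offline optimum. An algorithm is **$c$-competitive** if $\mathbf{ALG}\ge c\,\mathbf{Opt}$ for every sequence fixed in advance. We consider two kinds of constraints.

**Slot model.** Node $j$ hosts at most $B_j\ge1$ applications. Let $c(B,\lambda)$ be the supremum of the ratios attainable over all networks with $B_j=B$ and all $\lambda$-noisy kernels, with no limit on computation. Put

$$D(B,\lambda)=1+B(\lambda^{-1/B}-1).$$

**Network model [1].** Running $t$ on $j$ takes memory $m_{t,j}>0$ and sends a stream of rate $b_{t,j}>0$ to the sink along a given tree. Let $d_l$ be the total rate sent by node $l$, with $d_l=0$ at the sink. Let $R_j$ be the children of $j$, and $I_j$ the nodes that interfere with $j$. Every node $j$, including the sink, requires

$$\sum_{t:\,j\in S_t}m_{t,j}\le M_j,\qquad \sum_{l\in I_j}d_l+\sum_{t:\,j\in S_t}b_{t,j}+\sum_{l\in R_j}d_l\le C .$$

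Let $\kappa$ be one plus the largest number of nodes that a single route has in a single set $I_j$. For minimum-hop routes in a unit disk graph with bounded interference range, $\kappa$ is bounded. This is because nonconsecutive nodes of a route are more than one unit apart.

## 4. THEORETICAL PROPERTIES

We establish three properties that take the place of submodularity. Fix one application, with centered vector of readings $X$.

### 4.1 Plans and stakes

A **plan** is an $n\times n$ matrix $Z$, representing the estimate $Z^TX$ of $X$. It is *supported on $S$* if its rows outside $S$ vanish. Give plans the inner product $\langle Y,Z\rangle=w\operatorname{tr}(Y^T\mathcal KZ)$. The weighted mean squared error of $Z$ is $\|\mathrm{Id}-Z\|^2$, so its weighted variance reduction is

$$\Gamma(Z)=2\langle \mathrm{Id},Z\rangle-\|Z\|^2 .$$

Let $Z_{[j]}$ be $Z$ with every row but row $j$ set to zero. The **stake** of $Z$ at node $j$ is $a_j(Z)=\|Z_{[j]}\|$, a seminorm of $Z$.

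**Lemma 1.** *Every plan $Z$ supported on $S$ satisfies*

$$\Gamma(Z)\le wQ(S),\qquad \lambda(S)\sum_j a_j(Z)^2\le\|Z\|^2 .$$

*The orthogonal projection $\Pi_S$ of $\mathrm{Id}$ onto these plans satisfies $\langle\mathrm{Id},\Pi_S\rangle=\|\Pi_S\|^2=wQ(S)$.*

*Proof.* The nonzero rows of $\Pi_S$ form the matrix $\mathcal K_{SS}^{-1}\mathcal K_{SV}$. This gives the equalities and the first inequality. For the second, apply $\mathcal K_{SS}\succeq\lambda(S)\operatorname{diag}(\mathcal K_{SS})$ to each column of $Z$ and add. □

### 4.2 Stability under random eviction

**Lemma 2.** *Fix a plan $Z$ with stakes $a_j$. For the nodes with $a_j>0$, let $\chi_j$ be independent $0$–$1$ variables. Let $\mathcal E$ be an event with $\Pr[\chi_j=1,\mathcal E]>0$ for each such $j$. Suppose that on $\mathcal E$ the random set $S$ contains every $j$ with $\chi_j=1$. Then*

$$E[wQ(S)]\ge\Pr[\mathcal E]\Big(\Gamma(Z)-\sum_j\frac{a_j^2\operatorname{Var}\chi_j}{\Pr[\chi_j=1,\mathcal E]^2}\Big).\tag{1}$$

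*In particular, if these nodes lie in $S$ independently with probabilities $p_j>0$, then*

$$E[wQ(S)]\ge\Gamma(Z)-\sum_j a_j^2\,(1/p_j-1).\tag{2}$$

*Proof.* Let $\hat Z=\sum_j\chi_jZ_{[j]}/\Pr[\chi_j=1\mid\mathcal E]$. On $\mathcal E$ this plan is supported on $S$, and $E[\hat Z\mid\mathcal E]=Z$. Hence

$$E[wQ(S)\mid\mathcal E]\ge E[\Gamma(\hat Z)\mid\mathcal E]=\Gamma(Z)-E[\|\hat Z-Z\|^2\mid\mathcal E].$$

A mean minimizes expected squared distance, so the subtracted term is at most

$$E[\|\hat Z-E\hat Z\|^2\mid\mathcal E]\le\frac{E\|\hat Z-E\hat Z\|^2}{\Pr[\mathcal E]}=\Pr[\mathcal E]\sum_j\frac{a_j^2\operatorname{Var}\chi_j}{\Pr[\chi_j=1,\mathcal E]^2}.$$

The equality uses independence. Since $\Pr[\mathcal E]\le1$ and $Q\ge0$, we obtain (1). Taking $\mathcal E$ to be the sure event gives (2). □

### 4.3 Marginal prices

**Lemma 3.** *Let $h$ be concave, let the $u_r$ be seminorms, and let the $P_r$ be nondecreasing, convex and differentiable on $[0,\infty)$. Suppose $Z$ maximizes $h-\sum_rP_r\circ u_r$ over a subspace of plans. Then every $Z'$ in that subspace satisfies*

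$$h(Z)\ge h(Z')+\sum_rP_r'(u_r(Z))\,\big(u_r(Z)-u_r(Z')\big).$$

*Proof.* For $s\in(0,1]$, the objective at $(1-s)Z+sZ'$ is at least

$$(1-s)h(Z)+sh(Z')-\sum_rP_r\big((1-s)u_r(Z)+su_r(Z')\big).$$

This is at most the objective at $Z$. Subtract, divide by $s$ and let $s\to0$. □

## 5. OPTIMIZATION ALGORITHM

Sections 5.1 and 5.2 give the main algorithm for the slot model. Sections 5.3 and 5.4 adapt it to larger memories and to the network model.

### 5.1 Basic definitions

Each node keeps one counter, initially zero. For a node with $B$ slots and counter $\Phi$, and a stake $a\ge0$, define

$$\pi(a)=\max\Big\{a,\ \sqrt{\Phi/B}+\frac aB\Big\},\qquad \Phi^+(a)=\Phi+2\int_0^a\pi(u)\,du,\qquad x(a)=\frac a{\pi(a)},$$

with $x(0)=0$. For application $t$, define

$$h_t(Z)=\Gamma_t(Z)+\lambda_t\sum_ja_j(Z)^2 .$$

This quadratic function is concave by Lemma 1.

The **priced regression and sampling (PRS)** algorithm handles the arrival of $t$ in three steps.

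**Step 1.** Find a plan $Z_t$ maximizing $h_t(Z)-2\sum_j\Phi_j^+(a_j(Z))$. Write $a_{t,j}=a_j(Z_t)$.

**Step 2.** Independently at each node $j$, admit $t$ with probability $x_j(a_{t,j})$. If it is admitted, put it in a uniformly random slot and evict any occupant.

**Step 3.** Set $\Phi_j\leftarrow\Phi_j^+(a_{t,j})$ at every node, whatever happened in Step 2.

Step 1 is a convex program, since each $\Phi_j^+$ is convex and nondecreasing. Its maximum exists because $\Phi^+(a)\ge\Phi+a^2$. The plans and counters are deterministic.

### 5.2 Competitive bound

**Lemma 4.** *For every $a\ge0$,*

$$(\Phi^+-a\pi)(1-x/B)=\Phi,\tag{3}$$

$$4a\pi-2(\Phi^+-\Phi)\ge\max\{0,\ \pi^2-\Phi^+/B\}.\tag{4}$$

*Proof.* The case $a=0$ is immediate. Let $a>0$ and $\ell=\sqrt{\Phi/B}$.

Suppose $a\le\ell+a/B$. Then $\pi=\ell+a/B$ and $\Phi^+=B\pi^2$. Thus $\Phi^+-a\pi=B\pi\ell$ and $1-x/B=\ell/\pi$, which gives (3). The right side of (4) is zero. The left side is nonnegative because $\pi$ is nondecreasing.

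Otherwise $B\ge2$ and $a>a_0:=B\ell/(B-1)$. Then $\pi=a$, $x=1$, $\Phi=(B-1)^2a_0^2/B$ and $\Phi^+=a^2+(B-1)a_0^2$. These give (3). The left side of (4) is $2a^2-2(1-1/B)a_0^2$, which exceeds the right side $(1-1/B)(a^2-a_0^2)$. □

**Theorem 1.** *In the slot model, for all positive definite kernels and every feasible allocation $(O_t)$, PRS satisfies*

$$\mathbf{ALG}\ge\sum_t\frac{\lambda_t(O_t)}{4+\lambda_t(O_t)-\lambda_t}\;w_tQ_t(O_t).$$

*In particular, PRS is $\lambda/4$-competitive on $\lambda$-noisy kernels.*

*Proof.* Let $p_{t,j}$ be the probability that $j$ currently hosts $t$. We claim that $p_{t,j}>0$ whenever $a_{t,j}>0$, and that at all times

$$\Phi_j=\sum_{t:\,a_{t,j}>0}a_{t,j}^2/p_{t,j}.$$

An arrival multiplies the old probabilities by $1-x/B_j$ and adds the term $a^2/x=a\pi$. If $\Phi_j>0$, the claim is preserved by (3). If $\Phi_j=0$, there are no old terms and $\Phi_j^+=a^2=a\pi$.

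From now on, $\Phi_j$ denotes the final counter. The nodes act independently, so (2) and $\lambda_t\le1$ give

$$\mathbf{ALG}\ge\sum_th_t(Z_t)-\sum_j\Phi_j .\tag{5}$$

Let $\pi_{t,j}$ be the value of $\pi_j(a_{t,j})$ when $t$ arrived. Let $Z_t'$ be any plan supported on $O_t$, with stakes $a'_{t,j}$. Lemma 3 and the inequality $4\pi a'\le\pi^2+4a'^2$ give

$$h_t(Z_t)\ge h_t(Z'_t)-4\sum_ja_{t,j}'^2+\sum_j4\pi_{t,j}a_{t,j}-\sum_{j\in O_t}\pi_{t,j}^2.\tag{6}$$

Fix $j$ and sum (4) over $t$. Counters never decrease, and at most $B_j$ sets $O_t$ contain $j$. Therefore

$$\sum_t4\pi_{t,j}a_{t,j}\ge2\Phi_j+\sum_{t:\,j\in O_t}\Big(\pi_{t,j}^2-\frac{\Phi_j}{B_j}\Big)\ge\Phi_j+\sum_{t:\,j\in O_t}\pi_{t,j}^2.$$

Combining this with (5) and (6) yields

$$\mathbf{ALG}\ge\sum_t\Big(\Gamma_t(Z_t')-(4-\lambda_t)\sum_ja_{t,j}'^2\Big).$$

Take $Z_t'=\theta_t\Pi_{O_t}$. By Lemma 1, the term of $t$ is at least

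$$\Big(2\theta_t-\theta_t^2\Big(1+\frac{4-\lambda_t}{\lambda_t(O_t)}\Big)\Big)\,w_tQ_t(O_t).$$

The best $\theta_t$ gives the stated coefficient. That coefficient increases with $\lambda_t(O_t)$, and $\lambda_t(O_t)\ge\lambda_t$, so it is at least $\lambda_t/4$. □

The coefficient is also at least $\lambda_t(O_t)/5$. Thus nearly redundant sensors weaken the guarantee only if the comparison allocation uses them together.

### 5.3 Exploiting larger memories

With several slots, a node can keep recent applications with certainty and sample only the older ones. Let every node have $B$ slots, and set

$$y=(44/\lambda)^{1/B},\quad \alpha=1/y,\quad \delta=\alpha(y-1),\quad r=(1+\delta)^2,\quad k=\lceil1/(y-1)\rceil .$$

Since $B(y-1)\ge\ln44>1$, we have $k\le B$. Also $y^{k-1}\le e$ and $k(y-1)\ge\max\{1,y-1\}\ge y/2$. Hence

$$k(y-1)y^{B-k}\ge y^B/(2e)\ge8/\lambda.\tag{7}$$

Node $j$ keeps a counter $\Psi_j$, initially zero. It uses $B-k$ slots as a first-in first-out queue, and each of the other $k$ slots as a *reservoir*. Application $t$ is handled as follows.

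**Step 1.** Find a set $A_t$ maximizing $w_tQ_t(A)-4(r-1)\sum_{j\in A}\Psi_j$. Use the plan $\Pi_{A_t}$, with stakes $a_{t,j}$ and value $v_t=w_tQ_t(A_t)$.

**Step 2.** At each $j\in A_t$, record a *request* and set $\Psi_j\leftarrow r\Psi_j+\frac\lambda4a_{t,j}^2$.

**Step 3.** With probability $\alpha$, accept $t$ and append it to the queues of all nodes of $A_t$. An application pushed out of a queue is offered to a uniformly random reservoir of that node. It replaces the occupant with probability $a/L$ and is otherwise evicted. Here $a$ is its stake and $L$ is the total stake offered to that reservoir so far, including $a$. We read $0/0$ as $0$.

**Theorem 2.** *For all $B\ge1$ and $\lambda\in(0,1)$, this algorithm shows that $c(B,\lambda)\ge1/(616\,D(B,\lambda))$.*

*Proof.* Condition on the acceptances and the choices of reservoirs. A reservoir finally holds each application offered to it with probability $a/L$, where $L$ is the final total. Different nodes are independent. The losses in (2) at one reservoir therefore add up to $L^2-\sum a^2$, which is twice the sum of the products of pairs of stakes. Queues cause no loss.

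Number the requests at node $j$ by $0,1,\dots$, newest first, with stakes $a_0,a_1,\dots$. The final counter is $\Psi_j=\frac\lambda4\sum_ir^ia_i^2$. Requests $i<i'$ are offered to the same reservoir with probability

$$\frac{\alpha^2}k\Pr[\mathrm{Bin}(i,\alpha)\ge B-k]\le\frac{\alpha^2(1+\delta)^i}{k\,y^{B-k}},$$

by Markov's inequality for $y^{\mathrm{Bin}(i,\alpha)}$. So the expected loss at $j$ is at most

$$\frac{\alpha^2}{ky^{B-k}}\Big(\sum_ia_i(1+\delta)^{i/2}\Big)^2\le\frac{\alpha^2}{ky^{B-k}}\cdot\frac{1+\delta}{\delta}\sum_ir^ia_i^2\le\alpha\Psi_j .$$

The first inequality is Cauchy–Schwarz. The second uses $\delta<1$ and (7). Hence $\mathbf{ALG}\ge\alpha(\sum_tv_t-\sum_j\Psi_j)$.

The empty set is available in Step 1, so $(r-1)\sum_{j\in A_t}\Psi_j\le v_t/4$ at that time. Lemma 1 gives $\lambda\sum_ja_{t,j}^2\le v_t$. Thus $t$ raises $\sum_j\Psi_j$ by at most $v_t/2$, and $\mathbf{ALG}\ge\frac\alpha2\sum_tv_t$.

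Comparing each $A_t$ with the set of $t$ in an optimal allocation gives

$$\sum_tv_t\ge\mathbf{Opt}-4B(r-1)\sum_j\Psi_j\ge\mathbf{Opt}-2B(r-1)\sum_tv_t .$$

Since $r-1\le3\alpha(y-1)$, we get $\mathbf{Opt}/\mathbf{ALG}\le2y+12B(y-1)\le2+14B(y-1)$. The theorem follows from

$$B(y-1)=44^{1/B}(D-1)+B(44^{1/B}-1)\le44D-1.\qquad\square$$

### 5.4 Bandwidth and memory constraints

In the network model, each stream is counted at most $\kappa$ times in any bandwidth constraint, and at least once in that of the sink. So a total rate of at most $C/\kappa$ is sufficient, and a total rate of at most $C$ is necessary.

We let a pair $e=(t,j)$ use two resources $r$. It uses the memory of $j$ with size $\sigma_{e,r}=m_{t,j}/M_j$, and a common channel with size $\sigma_{e,r}=\kappa b_{t,j}/C$. Its size at other resources is zero. Call $e$ **light** if its memory size is at most $1$ and its channel size is at most $1/2$.

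With probability $1/2$, the algorithm just maintains the most valuable feasible single pair. Otherwise each node tosses a fair coin, once, to serve either the *class* of pairs with memory size above $1/2$ or the class of the remaining pairs. Each resource keeps a load $L_r$, initially zero. For application $t$, put

$$u_r(Z)=\sum_j\sqrt{\sigma_{(t,j),r}}\;a_j(Z),\qquad g_t(Z)=\Gamma_t(Z)-8\sum_ja_j(Z)^2 .$$

**Step 1.** Among plans supported on light pairs, find $Z_t$ maximizing $g_t(Z)-128\sum_r(L_r+u_r(Z))^2$. Add $u_r(Z_t)$ to each $L_r$.

**Step 2.** Each new pair $e$ with stake $a_e>0$ becomes a *request* and draws one uniform $U_e\in(0,1)$. Its priority at each of its two resources $r$ is $a_e/(U_e\sqrt{\sigma_{e,r}})$.

**Step 3.** Keep $e$ while three conditions hold:

- Its node serves its class.
- The requests of that class at its node with at least its priority have total memory size at most 1.
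- The requests with at least its channel priority have total channel size at most 1.

Both totals count all requests made so far. A violated condition therefore stays violated, so no pair is ever reinstalled. The kept pairs are feasible, as one sees by considering the kept pair of lowest priority at each resource.

**Theorem 3.** *In the network model with $\lambda$-noisy kernels, this algorithm is $\lambda/(5000\kappa)$-competitive.*

*Proof.* The first two parts concern the second branch of the algorithm, and $L_r$ denotes the final load.

*Part 1: sampling.* Call a request *high* at $r$ if its priority there exceeds $8L_r$. The expected total size of the requests high at $r$ is at most $1/8$. Let $\mathcal E$ be the event that this total is at most 1 on the channel. Then $\Pr[\mathcal E]\ge7/8$.

The probability $p_e$ that $e$ is high at both its resources satisfies $1/p_e\le1+8\sum_rL_r\sqrt{\sigma_{e,r}}/a_e$. Let $\chi_e=1$ if $e$ is high at both, its class is served, and the other requests high at its node have total memory size at most $1/2$.

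On $\mathcal E$, every pair with $\chi_e=1$ is kept. The variable $\chi_e$ depends only on randomness at the node of $e$, so these variables are independent within each application. We have $\operatorname{Var}\chi_e\le p_e/2$. Markov's inequality for the other requests at the two resources gives

$$\Pr[\chi_e=1,\mathcal E]\ge\frac{p_e}2\Big(1-\frac14-\frac14\Big)=\frac{p_e}4.$$

The loss of $e$ in (1) is thus at most $8a_e^2/p_e$. So this branch has expected value at least $\frac78F$, where

$$F=\sum_tg_t(Z_t)-64\sum_rL_r^2 .$$

*Part 2: prices.* Let the plans $Z_t'$ be supported on the light pairs of an optimal allocation $(O_t)$. Denote their stakes by $a'_e$ and their total loads by $L_r'$. If $L_{t,r}$ is the load just after $t$, then $\sum_t2L_{t,r}u_r(Z_t)\ge L_r^2$. Lemma 3 now gives

$$F\ge\sum_tg_t(Z_t')+\sum_r(64L_r^2-256L_rL_r')\ge\sum_tg_t(Z_t')-256\sum_rL_r'^2 .$$

The optimum has total size at most 1 in each memory and at most $\kappa$ on the channel. By Cauchy–Schwarz, $\sum_rL_r'^2\le(1+\kappa)\sum_ea_e'^2$. Hence

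$$F\ge\sum_t\Gamma_t(Z_t')-520\kappa\sum_ea_e'^2 .\tag{8}$$

*Part 3: heavy pairs.* The optimum has fewer than $2\kappa$ pairs that are not light. Let $A$ be the sum of their stakes in the plans $\Pi_{O_t}$. Lemma 1 gives $A^2\le2\kappa\,\mathbf{Opt}/\lambda$.

Let $v$ be the value of the best feasible single pair. If $v\ge\lambda\mathbf{Opt}/(8\kappa)$, the first branch proves the theorem. Otherwise, let $Y_t$ be $\Pi_{O_t}$ with the rows of those pairs set to zero. Projection onto the plans supported on $\{j\}$ shows that

$$\langle\mathrm{Id},Z_{[j]}\rangle\le a_j(Z)\sqrt{w_tQ_t(\{j\})}.\tag{9}$$

Therefore

$$\sum_t\langle\mathrm{Id},Y_t\rangle\ge\mathbf{Opt}-A\sqrt v\ge\frac{\mathbf{Opt}}2,\qquad \sum_t\|Y_t\|^2\le2\,\mathbf{Opt}+2A^2\le\frac{6\kappa\,\mathbf{Opt}}\lambda .$$

With $Z_t'=\theta Y_t$, inequality (8) gives $F\ge(\theta-526\kappa\theta^2/\lambda)\mathbf{Opt}$. The best $\theta$ gives $F\ge\lambda\mathbf{Opt}/(2104\kappa)$. Finally, $\mathbf{ALG}\ge\frac7{16}F$. □

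**Numerical precision.** Theorems 1 and 3 are stated for exact solutions of their convex programs. Approximate solutions lose only an arbitrarily small additive term in the ratio.

To see this, let $W_t\le n\,\mathbf{Opt}$ be the total value of the feasible single pairs of $t$. Solve Step 1 within $s^2W_t$, and no worse than the zero plan. Then $\sum_ja_{t,j}^2\le\Gamma_t(Z_t)$, so (9) gives $\sum_ja_{t,j}^2\le4W_t$. The comparison plans satisfy $\sum_ja_{t,j}'^2\le\mathbf{Opt}$.

The functions $P_r'$ are $O(1)$-Lipschitz. Stopping the proof of Lemma 3 at step size $s$ thus adds an error of $O(n^2s)\,\mathbf{Opt}$. With $s=\epsilon/(nt)^2$, the total error is $O(\epsilon)\,\mathbf{Opt}$. Standard convex programming reaches this accuracy in polynomial time.

## 6. EVALUATION

We evaluate the slot algorithms against the best that any online algorithm can do. Fix $\nu\in(\lambda,1)$, which will tend to $\lambda$ at the end. Put $\phi(x)=\nu-1+1/x$ for $x\in(0,1]$, and $\phi(0)=\infty$.

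### 6.1 Hard kernels

The network has one *target* node and a finite set $\Omega$ of groups of $N$ nodes each. Every node has $B$ slots. Fix $\gamma\in(0,1]$.

For each nonempty $G\subseteq\Omega$, with $d=|G|$, we define a kernel from independent standard normals $U,Y_g,\xi_i,\zeta_i$. The target reads $\sqrt{1-\nu}\,U+\sqrt\nu\,\zeta_0$. Node $i$ of a group $g\in G$ reads

$$\sqrt{\frac{\gamma\nu}{dN}}\;U+N^{-1/4}(Y_g-\bar Y)+\sqrt{1-\nu}\,(\xi_i-\bar\xi_g)+\sqrt\nu\,\zeta_i .$$

Here $\bar Y$ is the average over $G$, and $\bar\xi_g$ is the average over the group. Every other node $i$ reads $\zeta_i$. Finally, all readings except the target's are scaled so that their variances sum to $1/N$.

The second term cancels when all groups of $G$ carry equal weight. The third cancels when a whole group is read. For large $N$, the term in $\zeta$ carries at least a fraction $\lambda$ of every variance, so the kernel is $\lambda$-noisy.

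If $S$ contains a fraction $x_g$ of each group $g$, define its **efficiency** as

$$y=\frac{\nu d}{\sum_{g\in G}\phi(x_g)}\in[0,1].$$

**Lemma 5.** *Let $N\to\infty$ with $\Omega$ fixed. Uniformly in $S$, we have $Q(S)\le1+o(1)$, and $Q(S)\le(1-\nu)\gamma y+o(1)$ if $S$ omits the target. If $S$ is the union of the groups in $G$, then $Q(S)\ge(1-\nu)\gamma/(1+\gamma)$.*

*Proof.* The first claim holds because the total variance is $1+1/N$.

Suppose $S$ omits the target. Consider a combination of its unscaled readings with coefficients $z_i$. Nodes outside $G$ only add noise and can be ignored. Let $u_g=\sum_{i\in g}z_i$, and let $\bar u$ be the average of the $u_g$ over $G$.

The part of the combination due to $U$ has variance $\gamma\nu d\bar u^2/N$. Since $\sum_{i\in g}z_i^2\ge u_g^2/(x_gN)$, the variance of the rest, multiplied by $N$, is at least

$$\sum_g\Big(\sqrt N(u_g-\bar u)^2+\phi(x_g)u_g^2\Big)\ge\sum_g\frac{\bar u^2}{N^{-1/2}+1/\phi(x_g)}\ge\frac{\bar u^2}{N^{-1/2}+1/\sum_g\phi(x_g)}.$$

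The first step minimizes each term over $u_g$, with $u_g=0$ when $x_g=0$. The second uses the subadditivity of $s\mapsto1/(N^{-1/2}+1/s)$.

So the best signal-to-noise ratio $\rho$ of such a combination is at most $\gamma y+o(1)$. For the union of the groups in $G$, taking all $z_i=1$ gives $\rho\ge\gamma$. The variance reduction at the target is $(1-\nu)\rho/(1+\rho)$, and the other nodes contribute between $0$ and $1/N$. □

### 6.2 The arrival sequence

Choose integers $T,J$ and a number $q\le\min\{\nu,1/2\}$ with $1/q$ an integer. Let $\Omega=\{1,\dots,1/q\}^{T\times J}$. We write $\Pr_\omega$ and $E_\omega$ for a uniformly random group $\omega$.

Draw secret indices $c_1,\dots,c_T$ independently and uniformly from $\{1,\dots,J\}$. Put $\Omega_1=\Omega$ and

$$G_{k,c}=\{\omega\in\Omega_k:\ \omega_{k,c}=1\},\qquad \Omega_{k+1}=\Omega_k\setminus G_{k,c_k}.$$

In stage $k=1,\dots,T$, for each $c$, there arrive $B$ applications of weight 1 with the kernel of $G_{k,c}$. Those with $c=c_k$ are *hidden*, and the others are *decoys*.

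For application $t$, write $G_t$ for its set of groups, $x_t(\omega)$ for its fractions and $y_t$ for its efficiency. Feasibility implies $\sum_tx_t(\omega)\le B$ for every $\omega$.

**Lemma 6.** *Suppose the efficiencies of the decoys sum to at most $Y$, for all $J$, $N$, secret indices and feasible allocations. Then*

$$c(B,\lambda)\le(1+T^{-1/2})\Big(\frac Y{BT}+\frac{T^{-1/2}}{1-\nu}\Big).$$

*Proof.* The sets $G_{k,c_k}$ are disjoint, so all hidden applications can be served in full. By Lemma 5, $\mathbf{Opt}\ge BT(1-\nu)\gamma/(1+\gamma)$.

Since $\phi(x)\ge\nu/x$, Jensen's inequality gives $y_t\le E_\omega[x_t\mid G_t]$. Each $G_{k,c}$ is a fraction $q$ of $\Omega_k$. So at the end of stage $k$, the efficiencies of that stage sum to at most $B/q$.

At that time $c_k$ is independent of everything the algorithm has seen. Afterwards, efficiencies can only fall. The hidden applications therefore have expected total efficiency at most $BT/(qJ)$.

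At most $B$ applications hold the target. Averaged over the secret indices, Lemma 5 gives

$$\mathbf{ALG}\le B+(1-\nu)\gamma\big(Y+BT/(qJ)\big)+o(1).$$

Some fixed choice of the indices satisfies this bound. Take $\gamma=T^{-1/2}$, let $N\to\infty$, and then let $J\to\infty$. □

### 6.3 One slot

**Lemma 7.** *Let $B=1$ and $\beta=\sqrt{1-q}$. The efficiencies of the decoys sum to at most $\nu T/(1+\beta)^2+\nu/q$.*

*Proof.* Fix the secret indices and the allocation. All sums over $t$ range over decoys. A decoy of stage $k$ has $\Pr_\omega[G_t]=q\beta^{2(k-1)}$, so

$$\frac{qy_t}\nu=\max_{a\ge0}\Big\{2qa\beta^{k-1}-a^2E_\omega[\mathbf 1_{G_t}\phi(x_t)]\Big\}.$$

Let $a_t$ be the maximizer, with $a_t=0$ if $y_t=0$. Let $\Lambda_k$ be $q$ times the sum of the $a_t$ over stages $1,\dots,k$, with $\Lambda_0=0$.

Since $\sum_tx_t(\omega)\le1$, Cauchy–Schwarz gives

$$\sum_{t:\,\omega\in G_t}a_t^2\phi(x_t(\omega))\ge\Big(\sum_{t:\,\omega\in G_t}a_t\Big)^2-(1-\nu)\sum_{t:\,\omega\in G_t}a_t^2 .$$

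Condition on $k\le T$ being the last stage with $\omega\in\Omega_k$. This event depends only on the coordinates $\omega_{l,c_l}$. Given the event, the decoys of stages up to $k$ contain $\omega$ independently with probability $q$, and later decoys do not contain it. The right side then has expectation

$$\Lambda_k^2+(\nu q-q^2)\sum_{t\text{ in stages}\le k}a_t^2\ge\Lambda_k^2 .$$

The event has probability $q\beta^{2(k-1)}$ for $k<T$, and $\beta^{2(T-1)}$ for $k=T$. Put $s_k=\beta^{k-1}\Lambda_k$. Summing the linear terms $2\beta^{k-1}(\Lambda_k-\Lambda_{k-1})$ by parts gives

$$\frac q\nu\sum_ty_t\le\sum_{k<T}\big(2(1-\beta)s_k-qs_k^2\big)+(2s_T-s_T^2)\le\frac{T(1-\beta)^2}q+1 .$$

The lemma follows from $1-\beta=q/(1+\beta)$. □

### 6.4 Several slots

**Lemma 8.** *Let $B\ge2$, $0<\ell\le\ln(1/\nu)$, $\mu=\nu e^\ell$ and $T=\lceil\ell/(2q)\rceil$. The efficiencies of the decoys sum to at most $18B\mu^{1/B}/q$.*

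*Proof.* Every decoy has $\Pr_\omega[\Omega_T\mid G_t]\ge(1-q)^{T-1}\ge e^{-\ell}$. Also $0\le1/x-1\le\phi(x)$. Hence $E_\omega[1/x_t-1\mid G_t\cap\Omega_T]\le\mu/y_t$, and Jensen's inequality gives

$$E_\omega[x_t\mid G_t\cap\Omega_T]\ge\frac{y_t}{y_t+\mu}.\tag{10}$$

From now on, condition on $\omega\in\Omega_T$. Each decoy contains $\omega$ with probability $q$, independently for different pairs $(k,c)$. Feasibility and (10) give $q\sum_ty_t/(y_t+\mu)\le B$. Therefore

$$q\sum_t\min\{y_t,\mu\}\le2\mu B.\tag{11}$$

Fix $z\in[\mu,1]$, and let $m=m(z)$ be the number of decoys with $y_t\ge z$. By (11), $qm\le2B$. We claim that

$$qm\le8B(\mu/z)^{1/B}.\tag{12}$$

If $m\le B$, this follows from $q\le\mu\le1$. Otherwise, let $H$ be the number of these $m$ decoys that contain $\omega$. Their shortfalls $1-x_t(\omega)$ add up to at least $(H-B)_+$. So (10) gives

$$E(H-B)_+\le qm\mu/z .$$

Copies of one application share an indicator. Giving them independent indicators can only decrease the left side. This follows from Jensen's inequality, because a sum $\chi_1+\dots+\chi_i$ is the average of $i\chi_1,\dots,i\chi_i$.

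The bound therefore also holds for $H'\sim\mathrm{Bin}(m,q)$. On the other hand,

$$E(H'-B)_+\ge\frac{E[H'\mathbf 1_{H'>B}]}{B+1}=\frac{qm}{B+1}\Pr[\mathrm{Bin}(m-1,q)\ge B]\ge\frac{qm}{2^B}\Big(\frac{qm}{4B}\Big)^B .$$

For the last step, split the $m-1$ trials into $B$ blocks of size at least $m/(2B)$. Each block has a success with probability at least $1-e^{-qm/(2B)}\ge qm/(4B)$. This proves (12).

Finally, since $B\ge2$,

$$q\sum_ty_t\le2\mu B+\int_\mu^1q\,m(z)\,dz\le2\mu B+16B\mu^{1/B}\le18B\mu^{1/B}.\qquad\square$$

We can now compare the algorithms with the best possible ratios.

**Theorem 4.** *For every $\lambda\in(0,1)$,*

$$c(1,\lambda)=\frac\lambda4 .$$

*Moreover, for every $B\ge1$,*

$$\frac1{616\,D(B,\lambda)}\le c(B,\lambda)\le\frac{100}{D(B,\lambda)} .$$

*Proof.* The lower bounds are Theorems 1 and 2.

For $B=1$, combine Lemmas 6 and 7 and let $T\to\infty$. This gives $c(1,\lambda)\le\nu/(1+\beta)^2$. Let $q\to0$ and then $\nu\to\lambda$. Since $D(1,\lambda)=1/\lambda$, both upper bounds follow for $B=1$.

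For $B\ge2$, take $\ell=\min\{B,\ln(1/\nu)\}$ in Lemma 8. Let $q\to0$, so that $T\to\infty$. Lemma 6 gives $c(B,\lambda)\le36\mu^{1/B}/\ell$. Write $D=D(B,\nu)$ and consider three cases.

- If $\ell=B$, the bound is $36e\,\nu^{1/B}/B\le36e/D$.
- If $1\le\ell<B$, then $\mu=1$ and $D\le1+(e-1)\ell\le e\ell$. The bound is again at most $36e/D$.
- If $\ell<1$, then $D\le e$ and $c(B,\lambda)\le1\le e/D$.

Since $36e<100$, letting $\nu\to\lambda$ completes the proof. □

At $\lambda=1$ the QoM is additive, and keeping the best applications at each node gives ratio 1. Theorem 4 shows that with one slot, the ratio falls below $1/4$ for every $\lambda<1$. In particular, a submodularity ratio arbitrarily close to 1 does not recover the ratio $0.3178$ known for submodular objectives [8].

## 7. CONCLUSION

For $\lambda$-noisy kernels, applications can be installed once, on arrival, with a QoM guarantee that needs no submodularity. Under slot constraints, one priced regression per application and one counter per node give ratio $\lambda/4$. This is exactly optimal with one slot. With $B$ slots and unlimited computation, we determined the optimal ratio up to an absolute constant. A second slot raises it to order $\sqrt\lambda$, and slots beyond $\ln(1/\lambda)$ change it by at most a constant factor.

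The bounds are worst-case, and the hard networks are very large. We leave open whether a polynomial-time algorithm can benefit from additional slots, whether the order $\lambda/\kappa$ is optimal in the network model, and what can be guaranteed when applications also depart.
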